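\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\cond}{\mathscr{C}}
\newcommand{\Gau}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\bf Local analysis along random lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small {\bf Abstract.}
We give a short, self-contained proof of the smoothed and local analyses
of Cucker and Krick for conic condition numbers on $\R^{N+1}$ under
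isotropic Gaussian perturbations. As in their work, the ill-posed inputs
are assumed to lie in the zero set of a nonzero homogeneous polynomial.
The proof uses the complex roots of this polynomial along a random line
in place of volumes of tubes. Our bounds hold for every $N\ge1$ and are
never larger than the original ones.}
\end{quote}

\section{Introduction}

The {\em smoothed analysis} of D.~Spielman and S.H.~Teng~\cite{ST}
averages a quantity over random perturbations of an input and then
maximizes over the input. A natural class of quantities to analyze in this
way is that of {\em conic condition numbers},
\[
  \cond(x)=\frac{\|x\|}{\dist(x,\Sigma)},\qquad x\in\R^{N+1},
\]
where $\Sigma$ is a cone of ill-posed inputs. We assume throughout that
$\Sigma$ lies in the zero set of a nonzero homogeneous polynomial $F$ of
degree $d$.

The average-case study of these numbers goes back to J.~Demmel~\cite{Dem}.
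P.~B\"urgisser, F.~Cucker and M.~Lotz~\cite{BCL} obtained a smoothed
analysis for the uniform distribution on a cap $B_{\IS}(\bar x,\theta)$ of
the unit sphere $\IS^N$, with center $\bar x$ and angular radius
$0<\theta\le\pi/2$. In the form quoted in~\cite{CK}
from~\cite[Thm.~21.1]{BC}, it reads
\begin{equation}\label{eq:cap}
  \Exp_{x\in B_{\IS}(\bar x,\theta)}\ln\cond(x)
  \le \ln\frac{Nd}{\sin\theta}+2(\ln2+1).
\end{equation}
Its proof estimates the volume of a tube around a hypersurface by means of
Weyl's tube formula, integral geometry and B\'ezout's theorem.

In 2019 F.~Cucker and T.~Krick~\cite{CK} turned to Gaussian perturbations
$x\sim\Gau(\bar x,\sigma^2\Id)$ of a point $\bar x\in\IS^N$. For $N\ge5$,
their Theorem~4.1 bounds $\Exp\ln\cond(x)$ by an explicit function
$H(N,d,\sigma)$ with the following behavior.
\begin{description}
\item[(SA1)] It tends to $\infty$, the worst case, as $\sigma\to0$.
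\item[(SA2)] It tends to $\ln(Nd)+\Oh(1)$, the average-case bound, as
$\sigma\to\infty$.
\end{description}
They also introduced {\em local analysis}, where the bound is allowed to
depend on $\cond(\bar x)$. Their main result, Theorem~4.8, provides for
$N\ge6$ an explicit bound $H(N,d,\sigma,\cond(\bar x))$ with three
properties.
\begin{description}
\item[(LA0)] For $\cond(\bar x)=\infty$ it behaves like the smoothed bound.
\item[(LA1)] For $\cond(\bar x)<\infty$ it tends to
$\ln\cond(\bar x)+\Oh(1)$ as $\sigma\to0$.
\item[(LA2)] It tends to $\ln(Nd)+\Oh(1)$ as $\sigma\to\infty$.
\end{description}
Their proof writes the radial projection of the Gaussian as a mixture of
uniform distributions on caps, applies~\eqref{eq:cap} to each cap, and
controls the mixing density through a series of estimates. Later work on
tubes, such as~\cite{Lotz,BL} for algebraic sets and~\cite{LL} for Pfaffian
hypersurfaces, covers more general sets $\Sigma$ but also rests on tube
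formulas.

The purpose of this note is to prove both Gaussian theorems directly, with
neither the mixture nor~\eqref{eq:cap}. Theorem~\ref{thm:local} shows that,
for all $N\ge1$, $\bar x\in\IS^N$ and $\sigma>0$,
\[
  \Exp_{x\sim\Gau(\bar x,\sigma^2\Id)}\ln\cond(x)\le
  \ln\Big(\sqrt{1+s^2}\,\min\Big\{2\cond(\bar x),\frac1s\Big\}\Big)
  +p\ln\big((N+1)d\big)+2,
\]
where $s=\sigma\sqrt{N+1}$ and $p=\min\{1,4s^2\cond(\bar x)^2\}$. The three
properties can be read off this formula. Proposition~\ref{prop:compare}
checks that it is at most the bound of~\cite{CK} for all values of the
parameters.

The idea is as follows. A random real line through $x$ may miss $\Sigma$
even when $x$ is very close to it; take $F=X_1^2+X_2^2$ in $\R^3$. However,
if $x$ is close to $\Sigma$, then the restriction of $F$ to the line has, on
logarithmic average, a {\em complex} root close to $x$
(Proposition~\ref{prop:line}). There are only $d$ roots on the line, so a
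Gaussian point is unlikely to be near any of them. The proof of the main
theorem consists of Section~\ref{sec:prelim} and
Sections~\ref{sec:smoothed}--\ref{sec:local}. Section~\ref{sec:uniform},
which is not needed for it, derives~\eqref{eq:cap} from the same idea.

Several ingredients are borrowed. Sankar, Spielman and Teng~\cite{SST}
estimate $\|A^{-1}\|$ by testing it on an independent Gaussian direction,
and Kane~\cite{Kane} bounds the Gaussian surface area of polynomial
threshold sets by counting roots on random circles. Recovering an extreme
root from power sums is Daniel Bernoulli's method. Bounding the logarithmic
mean of a polynomial by factoring it is standard in the theory of Mahler
measure; see~\cite{Alex,BG} for related inequalities.
Proposition~\ref{prop:line} is in the spirit of Vesentini's theorem that the
logarithm of the spectral radius is subharmonic~\cite{Ves}, although we do
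not know of an earlier statement of it. Finally, treating separately the
points within distance $1/(2\cond(\bar x))$ of $\bar x$ is an idea
from~\cite{CK}.

\section{Notations and preliminaries}\label{sec:prelim}

Let $N\ge1$ and $n:=N+1$. We fix a nonzero homogeneous polynomial
$F\in\R[X_1,\dots,X_n]$ of degree $d\ge1$ and a nonempty set
$\Sigma\subset\R^n$, closed under scalar multiplication, on which $F$
vanishes. We write $\delta(x):=\dist(x,\Sigma)$ for the Euclidean distance,
so that $\cond(x)=\|x\|/\delta(x)\ge1$. The letter $g$ always denotes a
vector with law $\Gau(0,\Id)$ in $\R^n$, independent of everything else.

For $x,u\in\R^n$ let
\[
  r(x,u):=\inf\{|t| : t\in\C,\ F(x+tu)=0\}\in[0,\infty].
\]
The sets $\{r\le\e\}$ are closed, so $r$ is measurable. Suppose that
$F(u)\ne0$, as is the case for almost all $u$. For any $y\in\R^n$ the
polynomial $\zeta\mapsto F(y+\zeta u)$ then has degree $d$, and $r(y+tu,u)$
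is the distance from $t$ to its set of complex roots. Hence
\begin{equation}\label{eq:length}
  \{t\in\R : r(y+tu,u)\le\e\}\quad\text{has length at most }2d\e.
\end{equation}

We pass from probabilities to logarithmic means with a standard computation.

\begin{lemma}\label{lem:log}
Let $Y\ge0$ be a random variable with $\Prob\{Y\le\e\}\le a\e$ for all
$\e>0$. Then $\ln(1/Y)$ has integrable positive part and, for every event
$A$ of probability $p>0$,
\[
  \Exp\Big(\one_A\ln\frac1Y\Big)\le p\Big(1+\ln\frac ap\Big).
\]
\end{lemma}

\begin{proof}
With $\ln_+:=\max\{\ln,0\}$ we have
$\one_A\ln\frac1Y\le\one_A\ln\frac ap+\ln_+\frac{p}{aY}$, and
\[
  \Exp\ln_+\frac p{aY}
  =\int_0^\infty\Prob\Big\{Y<\frac pa\,e^{-\lambda}\Big\}\,\mathrm d\lambda
  \le p. \qedhere
\]
\end{proof}

The density of $t\sim\Gau(0,1)$ is less than $\frac12$. So for any
$\zeta\in\C$ the lemma applies to $Y=|t-\zeta|$ with $a=p=1$, and gives
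\begin{equation}\label{eq:onedim}
  \Exp_{t\sim\Gau(0,1)}\ln|t-\zeta|\ge-1.
\end{equation}

The next result is the heart of the matter.

\begin{proposition}\label{prop:line}
For every $x\in\R^n$ with $F(x)\ne0$,
\[
  \ln\frac1{\delta(x)}\le1+\Exp_g\ln\frac1{r(x,g)}.
\]
\end{proposition}

\begin{proof}
We have $1/r(x,g)\le\|g\|/\eta$, where $\eta>0$ is the distance from $x$ to
the complex zero set of $F$. Thus the expectation is well defined. For
$u\in\R^n$ write
\[
  \frac{F(x+tu)}{F(x)}=\prod_{j=1}^d\big(1-t\,w_j(u)\big),
  \qquad P_k(u):=\sum_{j=1}^d w_j(u)^k\quad(k\ge1).
\]
The $w_j(u)\in\C$ are the reciprocals of the roots, padded with zeros, so
$|P_k(u)|\le d\,r(x,u)^{-k}$. The coefficient of $t^i$ in the product is a
form of degree $i$ in $u$. By Newton's identities, $P_k$ is therefore a form
of degree $k$ in $u$ (possibly zero).

Take any point of $\Sigma$ and write it as $x+\rho v$ with $\rho>0$ and
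$\|v\|=1$. Then $1/\rho$ is one of the $w_j(v)$, so the rational function
\[
  \sum_{j=1}^d\frac{t\,w_j(v)}{1-t\,w_j(v)}=\sum_{k\ge1}P_k(v)\,t^k
\]
has a pole at $t=\rho$. The series thus has radius of convergence at most
$\rho$, that is,
\begin{equation}\label{eq:limsup}
  \limsup_{k\to\infty}|P_k(v)|^{1/k}\ge\frac1\rho.
\end{equation}

Now write $g=h+tv$ with $h\perp v$, so that $t\sim\Gau(0,1)$ is independent
of $h$. If $P_k(v)\ne0$, homogeneity gives
$P_k(h+tv)=P_k(v)\prod_{i=1}^k(t-\zeta_i)$, where the $\zeta_i\in\C$ depend
on $h$ but not on $t$. Apply~\eqref{eq:onedim} to each factor and then
average over $h$. This yields
\[
  \ln|P_k(v)|-k\;\le\;\Exp_g\ln|P_k(g)|
  \;\le\;\ln d+k\,\Exp_g\ln\frac1{r(x,g)}.
\]
Dividing by $k$ and using~\eqref{eq:limsup}, we get
$\ln\frac1\rho\le1+\Exp_g\ln\frac1{r(x,g)}$. Since $\delta(x)$ is the
infimum of the possible values of $\rho$, the claim follows.
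\end{proof}

\section{The uniform case}\label{sec:uniform}

As a first application we recover the smoothed analysis on caps. The local
analysis on caps in~\cite[\S3]{CK} is deduced there from this bound and the
triangle inequality, and we do not repeat that step.

\begin{theorem}\label{thm:cap}
Let $\Sigma$ and $F$ be as in Section~\ref{sec:prelim}.
Then~\eqref{eq:cap} holds for all $\bar x\in\IS^N$ and $0<\theta\le\pi/2$.
\end{theorem}

\begin{proof}
Let $x$ be uniform in the convex body
$K:=\{\lambda y : 0\le\lambda\le1,\ y\in B_{\IS}(\bar x,\theta)\}$. Then
$x/\|x\|$ is uniform in the cap, and
$\cond(x/\|x\|)=\cond(x)\le1/\delta(x)$. The body $K$ contains the ball with
center $\bar x/(1+\sin\theta)$ and radius
$\sin\theta/(1+\sin\theta)\ge\frac12\sin\theta$. Decomposing $K$ into cones
with apex at this center gives
$\vol_n(K)\ge\frac{\sin\theta}{2n}\vol_N(\partial K)$.

Let $K|g^\perp$ be the orthogonal projection of $K$ onto $g^\perp$, and let
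$\nu$ be the unit normal of $\partial K$. By~\eqref{eq:length} and Cauchy's
projection formula, for almost all $g$,
\[
  \vol_n\{x\in K : r(x,g)\le\e\}
  \le2d\e\,\|g\|\vol_N(K|g^\perp)
  =d\e\int_{\partial K}|\langle g,\nu\rangle|.
\]
As $\Exp|\langle g,\nu\rangle|\le1$ and $n\le2N$, it follows that
$\Prob\{r(x,g)\le\e\}\le4Nd\,\e/\sin\theta$. Proposition~\ref{prop:line} and
Lemma~\ref{lem:log} now give
$\Exp\ln\frac1{\delta(x)}\le2+\ln\frac{4Nd}{\sin\theta}$.
\end{proof}

\section{The Gaussian case}\label{sec:gaussian}

From now on $\bar x\in\IS^N$, $x\sim\Gau(\bar x,\sigma^2\Id)$ and
$s:=\sigma\sqrt n$. Then $\Exp\|x-\bar x\|^2=s^2$ and, by Jensen's
inequality,
\begin{equation}\label{eq:norm}
  \Exp\ln\|x\|\le\tfrac12\ln\Exp\|x\|^2=\tfrac12\ln(1+s^2).
\end{equation}
It remains to estimate $\Exp\ln(1/\delta(x))$.

\subsection{Smoothed analysis}\label{sec:smoothed}

\begin{theorem}\label{thm:smoothed}
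Let $\cond$ be a conic condition number on $\R^{N+1}$, $N\ge1$, whose
ill-posed inputs lie in the zero set of a nonzero homogeneous polynomial of
degree $d$. For all $\bar x\in\IS^N$ and $\sigma>0$,
\[
  \Exp_{x\sim\Gau(\bar x,\sigma^2\Id)}\ln\cond(x)\le
  H(N,d,\sigma):=\frac12\ln\Big(1+\frac1{s^2}\Big)+\ln(nd)+2.
\]
This bound has properties {\bf (SA1)} and {\bf (SA2)}.
\end{theorem}

We prove an estimate over an arbitrary event, because it will serve for the
local analysis as well.

\begin{proposition}\label{prop:event}
Let $\sigma>0$ and let $A\subset\R^n$ be a measurable set with
$\Prob\{x\in A\}=p>0$. Then
\[
  \Exp\Big(\one_A(x)\ln\frac1{\delta(x)}\Big)
  \le p\Big(2+\ln\frac{nd}{sp}\Big).
\]
\end{proposition}

\begin{proof}
Fix $g$ with $F(g)\neq0$ and write $x=y+tg$ with $y\perp g$. Then $t$ is
independent of $y$ and is Gaussian with standard deviation $\sigma/\|g\|$,
so its density is at most $\|g\|/(2\sigma)$. By~\eqref{eq:length}, the
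probability that $r(x,g)\le\e$, given $g$ and $y$, is at most
$d\e\|g\|/\sigma$. Since $\Exp\|g\|\le\sqrt n$, we obtain
\[
  \Prob\{r(x,g)\le\e\}\le\frac{nd}{s}\,\e .
\]
Almost surely $F(x)\ne0$. Hence Proposition~\ref{prop:line}, Fubini's
theorem and Lemma~\ref{lem:log} give
\[
  \Exp_x\Big(\one_A(x)\ln\frac1{\delta(x)}\Big)
  \le p+\Exp_{x,g}\Big(\one_A(x)\ln\frac1{r(x,g)}\Big)
  \le p+p\Big(1+\ln\frac{nd}{sp}\Big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Take $A=\R^n$ in Proposition~\ref{prop:event} and add~\eqref{eq:norm}. The
bound tends to $\infty$ as $\sigma\to0$. As $\sigma\to\infty$ it tends to
$\ln(nd)+2$, which is $\ln(Nd)+\Oh(1)$ because $N<n\le2N$.
\end{proof}

\subsection{Local analysis}\label{sec:local}

We come to the main theorem.

\begin{theorem}\label{thm:local}
Let $\cond$ be a conic condition number on $\R^{N+1}$, $N\ge1$, whose
ill-posed inputs lie in the zero set of a nonzero homogeneous polynomial of
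degree $d$. Let $\bar x\in\IS^N$ and $\sigma\ge0$. Put $c:=\cond(\bar x)$
and $p:=\min\{1,4c^2s^2\}$, with $p:=1$ if $c=\infty$. Then
\[
  \Exp_{x\sim\Gau(\bar x,\sigma^2\Id)}\ln\cond(x)\le H(N,d,\sigma,c),
\]
where
\begin{equation}\label{eq:H}
  H(N,d,\sigma,c):=\ln\min\Big\{2c,\frac1s\Big\}+\frac12\ln(1+s^2)
  +p\ln(nd)+2.
\end{equation}
This bound has properties {\bf (LA0)}, {\bf (LA1)} and {\bf (LA2)}.
\end{theorem}

\begin{proof}
For $\sigma=0$ the bound is $\ln(2c)+2$ and there is nothing to prove. For
$p=1$ it is that of Theorem~\ref{thm:smoothed}. So assume $0<p<1$, which
means that $2c=\sqrt p/s<1/s$.

Choose $R>0$ such that $A:=\{\|x-\bar x\|>R\}$ has probability exactly $p$.
Markov's inequality gives $p\le s^2/R^2$, that is, $R\le1/(2c)$. Outside $A$
we therefore have $\delta(x)\ge\delta(\bar x)-R\ge1/(2c)$. On $A$ we use
Proposition~\ref{prop:event}. Since $1/s=2c/\sqrt p$,
\begin{align*}
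  \Exp\ln\frac1{\delta(x)}
  &\le(1-p)\ln(2c)+p\Big(2+\ln\frac{nd}{sp}\Big)\\
  &=\ln(2c)+p\ln(nd)+2p+\frac32\,p\ln\frac1p\\
  &\le\ln(2c)+p\ln(nd)+2,
\end{align*}
where the last step uses $p\ln\frac1p\le1-p$. Adding~\eqref{eq:norm} proves
the inequality. The three properties follow from~\eqref{eq:H}.
\begin{description}
\item[(LA0)] $H(N,d,\sigma,\infty)$ equals the bound $H(N,d,\sigma)$ of
Theorem~\ref{thm:smoothed}.
\item[(LA1)] If $c<\infty$ and $\sigma\to0$, then $p\to0$ and the bound
tends to $\ln c+\ln2+2$.
\item[(LA2)] If $\sigma\to\infty$, then eventually $p=1$ and the bound tends
to $\ln(nd)+2=\ln(Nd)+\Oh(1)$. \qedhere
\end{description}
\end{proof}

\subsection{Comparison with the bounds of Cucker and Krick}

We finish by checking that the explicit inequalities of~\cite{CK} follow
from ours, constants included. For $\sigma>0$ and $1\le c<\infty$ put
\begin{align*}
  q&:=1-e^{-1/(2\sigma^2)},&
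  T_1&:=\ln c\cdot\min\big\{q,\ (2c)^{-N}(2^{N-1}+\sigma^{-n})\big\},\\
  \Lambda&:=\frac qN\ln\frac{2^{N-1}+\sigma^{-n}}{q},&
  T_2&:=\min\{q\ln c,\ 4\pi cs\ln c,\ \Lambda\},\\
  &&T_3&:=\ln(Nd)\cdot\min\{1,\ 1-q+4\pi cs\}.
\end{align*}
For $c=\infty$ one takes the limits $T_1=0$, $T_2=\Lambda$ and
$T_3=\ln(Nd)$. The bounds in Theorems~4.1 and~4.8 of~\cite{CK} are,
respectively,
\[
  H_{\rm sm}:=\Lambda+\frac qN+\ln(Nd)+2\ln2+2,\qquad
  H_{\rm loc}:=T_1+T_2+T_3+3\ln2+2.
\]

\begin{proposition}\label{prop:compare}
For all $N,d\ge1$, $\sigma>0$ and $c\in[1,\infty]$ we have
$H(N,d,\sigma)\le H_{\rm sm}$ and $H(N,d,\sigma,c)\le H_{\rm loc}$.
\end{proposition}

\begin{proof}
Let $L:=\ln\min\{c,\max\{1,1/s\}\}\ge0$. We claim that
\begin{equation}\label{eq:claim}
  qL\le\Lambda,\qquad qL\le T_1+T_2,\qquad L\le qL+\tfrac12\ln2.
\end{equation}
This is clear for $s\ge1$, since then $L=0$ while $\Lambda,T_1,T_2\ge0$. For
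$s<1$ we have $L\le\ln(1/\sigma)$, so
$\Lambda\ge\frac{qn}N\ln(1/\sigma)\ge qL$. If $2c\sigma\le1$, then
$(2c)^{-N}\sigma^{-n}\ge1$ and $T_1=q\ln c\ge qL$. If $2c\sigma>1$, then
$4\pi cs\ge1$ and $T_2=\min\{q\ln c,\Lambda\}\ge qL$. Lastly, with
$\lambda=\sigma^{-2}$,
\[
  (1-q)L\le\tfrac12e^{-\lambda/2}\ln\lambda
  \le\tfrac1e\cdot\tfrac\lambda2e^{-\lambda/2}\le e^{-2}<\tfrac12\ln2.
\]
This proves~\eqref{eq:claim}.

Next, $n\le2N$ and $p\le\min\{1,2cs\}$ give $p\ln(nd)\le T_3+\ln2$.
Considering $s\ge1$ and $s<1$ separately in~\eqref{eq:H}, we find
\[
  H(N,d,\sigma,c)\le L+\tfrac32\ln2+(T_3+\ln2)+2,
\]
which is at most $H_{\rm loc}$ by~\eqref{eq:claim}. In the same way, with
$L$ taken at $c=\infty$,
\[
  H(N,d,\sigma)\le L+\tfrac12\ln2+\ln(2Nd)+2\le H_{\rm sm}. \qedhere
\]
\end{proof}

\end{document}
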